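# Detecting and estimating the memory of a semi-Markov noise from discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed at a fixed frequency, over $n$ periods, in the semi-Markov noise of Barbu, Beltaief and Pergamenshchikov. We ask how much of the memory of this noise survives the sampling. Let the waiting-time density $g$ lie in an exponentially weighted Sobolev ball of order $k$. We show that the sampled noise has independent increments only if $g$ is exponential, and that its law determines $g$ when the other noise characteristics are known. The minimax $L_2$ rate for estimating $g$ is $(\ln n)^{-k}$, whereas the minimax separation rate for detecting the memory is $(\ln n)^{-3k/2}$, both up to powers of $\ln\ln n$. The test needs no knowledge of the signal, the noise parameters or the smoothness.

## 1 Introduction

We study the regression model of Barbu, Beltaief and Pergamenshchikov [1, 2],
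$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n. \tag{1.1}$$
Here $S$ is an unknown, locally integrable, $1$-periodic function. The noise is the sum of a Lévy process and a semi-Markov jump process whose waiting times have density $g$. As in [2], the data are
$$(y_{t_j})_{0\le j\le np},\qquad t_j=j\Delta,\quad \Delta=1/p, \tag{1.2}$$
with an integer frequency $p\ge1$.

The semi-Markov component was introduced to give the noise a lasting dependence. For exponential $g$ the noise is a Lévy process, and otherwise it has a memory [2, Remark 2.1]. However, $g$ enters the efficiency results of [1, 2] only through its mean. Moreover, the data (1.2) show neither the times nor the number of the jumps between two observations. This raises a question: *can the memory be seen in the discrete data, and how accurately?*

Inference on waiting times was first developed for continuously observed renewal processes; see Vardi [11]. Guédon and Cocozza-Thivent [5] proposed likelihood methods for count data. Duval [4] estimated the jump density of a renewal reward process as $\Delta\to0$, with $g$ as a nuisance parameter. The closest work is that of Comte and Duval [3], who estimate $g$ when the counting process itself is sampled. They treat small steps and, under a "dead-zone" condition, fixed steps. That condition forbids short waiting times, so it excludes the exponential law. To our knowledge, no minimax rate is available at a fixed step, for estimating $g$ or for testing exponentiality, even when the counts are observed.

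Our goal is to find both rates in the model (1.1). For fixed $p$ we obtain the following orders for the $L_2$ distance.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Detecting the memory | $(\ln n)^{-3k/2}$ | $(\ln n)^{-3k/2}(\ln\ln n)^{2k}$ |
| Estimating $g$ | $(\ln n)^{-k}(\ln\ln n)^{-k}$ | $(\ln n)^{-k}(\ln\ln n)^{k}$ |

The exponents differ for a nonlinear reason. A perturbation of an exponential density that oscillates too fast to be resolved can still be detected through its convolution powers. But if it is located near $\Delta/2$, only its even powers are visible, and its sign is lost.

Section 2 gives the conditions and Section 3 the procedures. The main results are stated in Section 4. Section 5 contains the properties of the model on which they rest, and Section 6 the proofs. Three analytic lemmas are proved in the Appendix.

## 2 Main conditions

The noise is
$$\xi_t=\varrho_1W_t+\varrho_2L_t+\varrho_3\sum_{j=1}^{N_t}Y_j,\qquad N_t=\sum_{j\ge1}\mathbf 1_{\{T_j\le t\}},\qquad T_j=\tau_1+\dots+\tau_j .$$
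Here $W$ is a Brownian motion and $L$ is a centered Lévy process with $\mathbf EL_1^2=1$. The marks $Y_j$ are i.i.d. with mean $0$ and variance $1$. The waiting times $\tau_j$ are i.i.d. with density $g$ and mean $\check\tau$. These four objects are independent.

Let $Q$ denote the coefficients $\varrho_1,\varrho_2,\varrho_3$ together with the laws of $L$ and $Y_1$. For fixed positive $\varsigma_*,\varsigma^*$, the family $\mathcal Q$ is defined by the following condition.

$\mathbf C_1$) *$\varrho_3^2\ge\varsigma_*$, $\ \varrho_1^2+\varrho_2^2+\varrho_3^2\le\varsigma^*$ and $\mathbf EY_1^4\le\varsigma^*$.*

Let $\|\cdot\|$ be the norm of $L_2(0,\infty)$. Fix an integer $k\ge1$ and $r,\beta>0$. The class $\mathcal G$ consists of the probability densities satisfying the next condition.

$\mathbf C_2$) *$g$ has $k$ weak derivatives on $(0,\infty)$ and $\sum_{j=0}^k\|e^{\beta x}g^{(j)}\|^2\le r$.*

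Write $e_\lambda(x)=\lambda e^{-\lambda x}$. We assume that some $e_{\lambda_0}$ satisfies $\mathbf C_2$) with strict inequality. We measure the memory by
$$\operatorname{dist}(g)=\inf_{\lambda>0}\|g-e_\lambda\| .$$

**Remark 2.1.** Condition $\mathbf C_2$) implies the exponential moment condition $\mathbf H_3$) of [2]. It does not require $g$ to vanish, or to be positive, near the origin. The marks are i.i.d. as in [1]; we do not treat the dependent marks allowed in [2].

Throughout, $c$ and $C$ are positive constants depending only on $k,r,\beta,\lambda_0,\varsigma_*,\varsigma^*$ and, in the upper bounds, on $p$. We always take $n$ sufficiently large.

## 3 Test and estimator

Put $M=[\ln n]$, $\nu=[\sqrt n]-1$ and $\theta_j=j[\sqrt n]$. For $1\le j\le\nu$ and $0\le l\le M$, consider the increments on the two sides of $\theta_j$,
$$X'_{j,l}=y_{\theta_j}-y_{\theta_j-l\Delta},\qquad X_{j,l}=y_{\theta_j+l\Delta}-y_{\theta_j}.$$
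Let $\bar X'_l,\bar X_l$ be their averages over $j$, and set
$$\varphi^n_{l',l}(u',u)=\frac1\nu\sum_{j=1}^\nu\exp\big\{\mathrm iu'(X'_{j,l'}-\bar X'_{l'})+\mathrm iu(X_{j,l}-\bar X_l)\big\}.$$
Since the $\theta_j$ are integers, the centering removes the signal exactly. For any such array of functions put
$$|\varphi|_*=\max_{0\le l',l\le M}\ \sup_{0\le u',u\le1}|\varphi_{l',l}(u',u)|,\qquad \varphi^{\otimes}_{l',l}(u',u)=\varphi_{l',l}(u',0)\,\varphi_{l',l}(0,u).$$
Our test declares that the noise has a memory when $\Lambda_n^*=1$, where
$$\Lambda_n^*=\mathbf 1\big\{|\varphi^n-(\varphi^n)^\otimes|_*>3n^{-1/10}\big\}. \tag{3.1}$$

Now let $N(a,b]$ count the points in $(a,b]$ of the stationary version of the renewal process. Define
$$B_{l',l}(z',z)=\mathbf E\,(z')^{N(-l'\Delta,0]}z^{N(0,l\Delta]},\qquad A_l(z)=\mathbf E\,z^{N(0,l\Delta]} .$$
Let $\psi$ be the characteristic exponent of $\varrho_1W_\Delta+\varrho_2L_\Delta$, and let $\zeta(u)=\mathbf Ee^{\mathrm iu\varrho_3Y_1}$. The theoretical counterpart of $\varphi^n$ is
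$$\varphi^g_{l',l}(u',u)=e^{l'\psi(u')+l\psi(u)}B_{l',l}\big(\zeta(u'),\zeta(u)\big). \tag{3.2}$$

When $Q$ is known, we estimate $g$ by fitting characteristic functions, as Neumann and Reiß [7] do for Lévy processes. Fix a sequence in $\mathcal G$ that is dense for the pseudometric $|\varphi^{g_1}-\varphi^{g_2}|_*$. Let $g_n^*$ be its first element $g$ satisfying
$$|\varphi^n-\varphi^{g}|_*\le2n^{-1/10}, \tag{3.3}$$
and put $g_n^*=e_{\lambda_0}$ if there is none.

## 4 Main results

### 4.1 Detection of the memory

For a test $\Lambda_n$ based on (1.2) and for $\rho>0$, define the robust error
$$\mathcal E_n(\Lambda_n,\rho)=\sup_{\operatorname{dist}(g)=0}\mathbf P(\Lambda_n=1)+\sup_{\operatorname{dist}(g)\ge\rho}\mathbf P(\Lambda_n=0).$$
The suprema are over $g\in\mathcal G$, $Q\in\mathcal Q$ and all signals $S$.

**Theorem 4.1.** *For every fixed $p$, the test (3.1) satisfies*
$$\mathcal E_n\Big(\Lambda_n^*,\ C\,\frac{(\ln\ln n)^{2k}}{(\ln n)^{3k/2}}\Big)\le n^{-1/50}.$$

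**Theorem 4.2.** *For every sequence of frequencies $1\le p\le n$,*
$$\lim_{n\to\infty}\ \inf_{\Lambda_n}\ \mathcal E_n\Big(\Lambda_n,\ \frac{c}{p^k(\ln n)^{3k/2}}\Big)=1 .$$

### 4.2 Estimation of the waiting-time density

For an estimator $\widetilde g_n$ based on (1.2), set
$$\mathcal R_Q(\widetilde g_n)=\sup_S\,\sup_{g\in\mathcal G}\,\mathbf E\|\widetilde g_n-g\|^2 .$$

**Theorem 4.3.** *For every fixed $p$ and every $Q\in\mathcal Q$, the estimator (3.3) satisfies*
$$\mathcal R_Q(g_n^*)\le C\Big(\frac{\ln\ln n}{\ln n}\Big)^{2k}.$$

**Theorem 4.4.** *For $1\le p\le n$ and every $Q\in\mathcal Q$,*
$$\inf_{\widetilde g_n}\mathcal R_Q(\widetilde g_n)\ge c\,(p\,\ln n\,\ln\ln n)^{-2k}.$$

**Corollary 4.5.** *Fix $p\ge1$ and $Q\in\mathcal Q$. The law of $(\xi_{j\Delta})_{j\ge0}$ determines $g\in\mathcal G$. This sequence has independent increments if and only if $g$ is exponential.*

**Remark 4.1.** The proofs show that both lower bounds hold even if $S$ and $Q$ are known and the counts $(N_{t_j})$ are observed. Thus the logarithmic rates are caused by the sampling alone. By Theorem 4.4, the usual squared risk $n^{-2k/(2k+1)}$ requires $p\ge n^{1/(2k+1)-o(1)}$.

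**Remark 4.2.** Some knowledge of $Q$ is necessary in Theorem 4.3. If $g$ is exponential and $\varrho_2L$ is a compound Poisson process with jumps distributed as $\varrho_3Y_1$, only the sum of the two intensities is identifiable.

**Remark 4.3.** The exponents $k$ and $3k/2$ are exact. We do not determine the powers of $\ln\ln n$.

## 5 Properties of the model (1.1)

Write $\widehat f(s)=\int e^{-sx}f(x)\,dx$. Let $g_e(x)=\mathbf P(\tau_1>x)/\check\tau$ be the stationary delay density, so that $\check\tau\,\widehat g_e(s)=(1-\widehat g(s))/s$.

Condition $\mathbf C_2$) gives $g(x)\le Ce^{-\beta x}$, and hence $c\le\check\tau\le C$. Integrating by parts, we get for $g_0\in\{g,g_e\}$
$$g_0(x)\le Ce^{-\beta x},\qquad |\widehat g_0(s)|\le \frac C{1+|s|}\quad(\operatorname{Re}s\ge-\beta/2). \tag{5.1}$$
The class $\mathcal G$ is compact in $L_1(e^{\beta x/2}dx)$. The function $(1-\widehat g(s))(1+s)/s$ is jointly continuous in $(g,s)$, has no zeros for $\operatorname{Re}s\ge0$, and tends to $1$ uniformly as $|s|\to\infty$. Therefore there is $0<\gamma<\beta/4$ such that, for all $g\in\mathcal G$,
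$$|1-\widehat g(s)|\ge c\min(1,|s|)\qquad(\operatorname{Re}s\ge-2\gamma). \tag{5.2}$$
We decrease $\gamma$ so that also $\gamma\le\check\tau/\mathbf E\tau_1^2$ on $\mathcal G$.

The first proposition says that weighting a long past by $z^{N_t}$ gives the next renewal epoch an explicit law. This weight depends only on the counts, so it lets us probe the interior of a sampling interval. The proof is the classical contour argument for exponential rates in renewal theory (cf. Stone [10]), made uniform in $g$.

**Proposition 5.1.** *There is $0<\delta\le\gamma/2$ with the following property. Let $g\in\mathcal G$, $w\in[-\delta,0]$ and $z=1/\widehat g(w)$. Let $T_1$ have density $g_0\in\{g,g_e\}$. Then, in total variation,*
$$\mathbf E\big[z^{N_t};\,T_{N_t+1}-t\in dx\big]=\frac{\check\tau\,\widehat g_0(w)\widehat g_e(w)}{|\widehat g{}'(w)|}\,e^{wt}\mu_w(x)\,dx+O(e^{-\gamma t}),$$
*uniformly in $g$ and $w$. Here $\mu_w$ is the probability density*
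$$\mu_w(x)=\frac1{\check\tau\,\widehat g_e(w)}\int_0^\infty e^{-wy}g(x+y)\,dy,\qquad \mu_0=g_e .$$

**Proof.** We have $|\widehat g(w)-1|\le C\delta$. For small $\delta$, (5.2) and Rouché's theorem show that $\widehat g(w)-\widehat g(s)$ has exactly one zero in $\operatorname{Re}s\ge-\gamma$, the simple zero $s=w$. Its modulus is at least $c$ on the boundary line.

Let $m(t)=\sum_{j\ge1}z^j\,g_0*g^{*(j-1)}(t)$. The transform of $m-zg_0$ is
$$\frac{z\,\widehat g_0(s)\,\widehat g(s)}{\widehat g(w)-\widehat g(s)},$$
which is $O(|s|^{-2})$ at infinity by (5.1). Moving the inversion line to $\operatorname{Re}s=-\gamma$ gives
$$m(t)=\frac{\widehat g_0(w)}{|\widehat g{}'(w)|}\,e^{wt}+O(e^{-\gamma t}).$$
The measure in the statement has density $g_0(t+x)+\int_0^tm(t-y)g(x+y)\,dy$. Substituting the expansion of $m$ and using (5.1) proves the claim. $\square$

**Proposition 5.2.** *For fixed $p$, uniformly in $S$, $Q\in\mathcal Q$ and $g\in\mathcal G$,*
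$$\mathbf P\big(|\varphi^n-\varphi^g|_*>n^{-1/10}\big)\le CM^3n^{-1/40}.$$

**Proof.** We may take $S=0$. Consider the windows $[\theta_j-M\Delta,\theta_j+M\Delta]$, and use Proposition 5.1 with $w=0$ and $g_0=g$. Except with probability $Ce^{-c\sqrt n}$, the first renewal after a given window occurs within time $\sqrt n/2$. Restarting the process there, we see that the conditional law of the next window is within $Ce^{-c\sqrt n}$ of the stationary law. The same bound holds for the first window. So, at a cost $C\nu e^{-c\sqrt n}$ in total variation, we may assume that the windows are independent and stationary.

The increments are centered and have variance at most $CM$. Hence dropping the empirical centering changes $\varphi^n_{l',l}$ by a uniform error of mean at most $C\sqrt{M/\nu}$. The resulting function has mean $\varphi^g_{l',l}$ and variance at most $1/\nu$ at each point. Its maximal error on a grid of mesh $\nu^{-1/4}$ in $[0,1]^2$ therefore has mean at most $C\nu^{-1/4}$. The Lipschitz constant of the error has mean at most $C\sqrt M$.

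Summing over $l',l$ gives $\mathbf E|\varphi^n-\varphi^g|_*\le CM^3n^{-1/8}$, and Markov's inequality applies. $\square$

The next two propositions are the core of the paper. They are proved in Section 6.

**Proposition 5.3.** *Let $p$ be fixed, $Q\in\mathcal Q$ and $g,g_1,g_2\in\mathcal G$.*

*(i) If $|\varphi^{g_1}-\varphi^{g_2}|_*\le6n^{-1/10}$, then $\|g_1-g_2\|\le C(M^{-1}\ln M)^k$.*

*(ii) If $|\varphi^g-(\varphi^g)^\otimes|_*\le6n^{-1/10}$, then $\operatorname{dist}(g)\le C(M^{-3/2}\ln^2M)^k$.*

**Proposition 5.4.** *Let $1\le p\le n$. In each of the following cases there are $g_+,g_-\in\mathcal G$, depending on $n$, for which the total variation distance between the two laws of $(N_{t_j})_{j\le np}$ tends to $0$:*

*(i) $\|g_+-g_-\|\ge c\,(p\ln n\ln\ln n)^{-k}$;*

*(ii) $g_-=e_{\lambda_0}$ and $\operatorname{dist}(g_+)\ge c\,p^{-k}(\ln n)^{-3k/2}$.*

## 6 Proofs

### 6.1 Proof of Proposition 5.3

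Replacing $g$ by $\Delta g(\Delta\,\cdot)$, we may take $\Delta=1$ in the definition of $A_l$ and $B_{l',l}$. This only changes $r$, $\beta$ and the constants. We write $X\approx Y$ if $|X-Y|\le Ce^{-cM}$, uniformly in the indicated variables. In case (i) put $g=g_1$.

*Step 1. Removing the marks and the Lévy part.* By $\mathbf C_1$), we have $|\psi(u)|\le\varsigma^*u^2/2$ and $\zeta(u)=1-\varrho_3^2u^2/2+O(|u|^3)$. Choose $u_0\le1$, depending only on $\varsigma_*,\varsigma^*$, so small that $\varsigma^*u_0^2\le1/20$ and that the curve $\Gamma=\zeta([u_0/2,u_0])$ has diameter at least $c$ and lies in $|z|\le1-c$. For $0\le u',u\le u_0$, the exponential factor in (3.2) has modulus at least $n^{-1/20}$.

Let $F_{l',l}(z',z)$ be the difference of the two functions $B_{l',l}(z',z)$ in case (i). In case (ii), let it be $B_{l',l}(z',z)-A_{l'}(z')A_l(z)$. This function is analytic and bounded by $2$ in the unit bidisc, and bounded by $6n^{-1/20}$ on $\Gamma\times\Gamma$.

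Since $c\le-\widehat g{}'\le C$ on $[-\delta,0]$, there is a constant $\delta_1\le1/4$ such that each $z\in[1-2\delta_1,1-\delta_1]$ equals $1/\widehat g(w)$ for a unique $w\in[-\delta,-c]$. These $w$ fill an interval $I$ of length at least $c$. Applying Lemma A.1 in each variable in turn, we get
$$|F_{l',l}(z',z)|\le Ce^{-c_1M}\qquad(|z'|,|z|\le1-\delta_1,\quad l',l\le M). \tag{6.1}$$

*Step 2. Tilting the past.* Fix $l'=[c_2M]$ with $c_2=\min\{1/2,\ c_1/(4\delta)\}$. Then the bound (6.1) remains exponentially small after multiplication by $e^{2\delta l'}$. Let $w\in I$ and $z=1/\widehat g(w)$, and define
$$\alpha(w)=\frac{(1-\widehat g(w))^2}{\check\tau w^2|\widehat g{}'(w)|}\in[c,C],\qquad \pi_j(t,w)=\int_0^t\mu_w*g^{*(j-1)}(x)\,dx\in[0,1].$$
Proposition 5.1 with $g_0=g_e$ yields
$$e^{-wl}A_l(z)\approx\alpha(w)\qquad(l\ge l'), \tag{6.2}$$
$$\frac{\mathbf E\big[z^{N(-l',0]};\,N(0,l]\ge j\big]}{A_{l'}(z)}\approx\pi_j(l,w)\qquad(j,l\ge1). \tag{6.3}$$

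Fix $v\in[-\pi,\pi]$ and put $s_m=1+\mathrm iv+\mathrm i\pi m$. *All sums over $m$ below run over the odd integers.* The transform of $\mu_w$ is
$$\widehat\mu_w(s)=\frac{w}{1-\widehat g(w)}\cdot\frac{\widehat g(w)-\widehat g(s)}{s-w}.$$
The function $e^{-s_0t}\pi_j(t,w)\mathbf 1_{\{t\ge0\}}$ is continuous and decays exponentially, and its Fourier transform decays quadratically. Poisson summation therefore gives
$$\sum_{l\ge1}(-1)^le^{-s_0l}\pi_j(l,w)=\frac{w}{1-\widehat g(w)}\sum_m\frac{\widehat g(w)-\widehat g(s_m)}{s_m(s_m-w)}\,\widehat g(s_m)^{j-1}. \tag{6.4}$$
This also holds at $w=0$, with the prefactor $1/\check\tau$. The terms with $l>M$ contribute $O(e^{-M})$.

*Step 3(i).* Let $w_1,w_2$ correspond to the same $z$ for $g_1,g_2$. By (6.2), $A_{l'+1}(z)/A_{l'}(z)\approx e^w$, so (6.1) gives $w_1\approx w_2$. For $j=1$, the left side of (6.3) equals $1-B_{l',l}(z,0)/A_{l'}(z)$. Hence the two series (6.4) with $j=1$ differ by an exponentially small amount. Use $\widehat g_1(w_1)=\widehat g_2(w_2)=1/z$, and then replace the remaining occurrences of $w_2$ by $w_1$. With $f=\widehat g_1-\widehat g_2$ we obtain
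$$\sum_m\frac{f(s_m)}{s_m(s_m-w)}\approx0\qquad(w\in I). \tag{6.5}$$

*Step 3(ii).* Since $A_{2l'}(z)=B_{l',l'}(z,z)$, relations (6.1) and (6.2) give $\alpha\approx\alpha^2$. Thus $\alpha\approx1$ on $I$. Put
$$\lambda=\frac{2\check\tau}{\mathbf E\tau_1^2}\in[2\gamma,C],\qquad q=1-\lambda\check\tau\in[-1,1),$$
$$G(s)=1-\frac{\lambda\check\tau s}{\lambda+s}=q+(1-q)\widehat e_\lambda(s),\qquad f=\widehat g-G .$$
By (5.2), the function $R=(1-\widehat g)^{-1}-(1-G)^{-1}$ is analytic and uniformly bounded for $|s|\le2\gamma$. Taylor expansion gives $R(0)=0$. On $I$,
$$R'(w)=\frac{1-1/\alpha(w)}{\check\tau w^2}\approx0 .$$
By Lemma A.1, $R'\approx0$ for $|s|\le\gamma/2$. Hence $R\approx0$ there, and $\widehat g(w)\approx G(w)$ on $I$.

Next, apply Cauchy's estimates to (6.1) in the second variable, on the circle of radius $1/2$. For $j\le M/\ln M$ this costs a factor $2^j=e^{o(M)}$. Together with (6.3), it gives
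$$\pi_j(l,w)\approx\mathbf P\big(N(0,l]\ge j\big)=\pi_j(l,0)\qquad(l\le M).$$
Thus the series (6.4) at $w\in I$ and at $w=0$ are exponentially close. Replace $\widehat g(w)$ there by $G(w)$, and use the identities
$$\frac{w}{1-G(w)}\cdot\frac{G(w)-\widehat g(s)}{s-w}=\frac\lambda{\lambda+s}-\frac{(\lambda+w)f(s)}{\lambda\check\tau(s-w)},\qquad \frac{\lambda+w}{s-w}-\frac\lambda s=\frac{w(\lambda+s)}{s(s-w)}.$$
Subtracting the two series, we find for $1\le j\le M/\ln M$
$$\sum_m f(s_m)\,\widehat g(s_m)^{j-1}\,\frac{\lambda+s_m}{s_m}\cdot\frac1{s_m(s_m-w)}\approx0\qquad(w\in I). \tag{6.6}$$

*Step 4. Power sums.* The sums (6.5) and (6.6) have the form
$$\Phi(w)=\sum_m\frac{c_m}{s_m(s_m-w)},\qquad |c_m|\le C .$$
The function $(1+e^{w-s_0})\Phi(w)$ is entire and uniformly bounded on each fixed disc. By Lemma A.1, $\Phi\approx0$ on the circles of radius $1/2$ centered at $s_0$ and, in case (ii), at $-\lambda$. These circles are disjoint and lie at distance at least $1/2$ from the points $s_m$ with $m$ odd, which they do not enclose.

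Let $\Omega$ be a rational function with poles only at these centers and with $\Omega(s)=O(s^{-2})$ at infinity. Then $s\Omega(s)$ is the sum of its principal parts. Integrating over the circles, we get
$$\sum_mc_m\Omega(s_m)=\frac1{2\pi\mathrm i}\oint w\,\Omega(w)\Phi(w)\,dw .$$

Let $a\ge2$. In case (i), take $\Omega(s)=(s-s_0)^{-a}$. In case (ii), take
$$\Omega(s)=(s-s_0)^{-a}G(s)^{\iota}\,\frac{s}{\lambda+s},\qquad 0\le\iota<j,$$
and use (6.6) with $j-\iota$ in place of $j$. Then sum over $\iota$ according to the binomial expansion of $f^j=f(\widehat g-G)^{j-1}$. Since $|\Omega|\le C^{a+j}$ on the circles,
$$\Big|\sum_mf(s_m)^j\,m^{-a}\Big|\le C^{a+j}e^{-cM}\qquad(a\ge2). \tag{6.7}$$
This holds for $j=1$ in case (i), and for all $1\le j\le M/\ln M$ in case (ii).

*Step 5. Conclusion.* Let $D=[c_3M/\ln M]$ with $c_3$ small. In case (i), take $J=1$ and $b=D$. In case (ii), take $b=[C_3\ln D]$ and $J=[D/b]$. Put $U=D\sqrt J/200$.

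We have $|f|\le4$ on $\operatorname{Re}s=1$. By (6.7), Lemma A.2 applies to the numbers $f(s_m)/4$. Since $v$ is arbitrary,
$$|f(1+\mathrm iu)|\le4\cdot2^{-b}\qquad(|u|\le U).$$
The function $f$ is analytic and uniformly bounded for $\operatorname{Re}s>-\gamma$. Lemma A.1, on the discs with center $1+\mathrm iu$ and radius $1+\gamma$, gives $|f(\mathrm iu)|\le C2^{-cb}$ for $|u|\le U-1$. These constants do not depend on $C_3$. So for $C_3$ large the bound is at most $U^{-k-1/2}$.

Apply Lemma A.3, with $U-1$ in place of $U$. In case (i), take $h=g_1-g_2$ and $q=0$, which gives $\|g_1-g_2\|\le CU^{-k}$ with $U\ge cM/\ln M$. In case (ii), take $h=g-(1-q)e_\lambda$, which gives $\|g-e_\lambda\|\le CU^{-k}$ with $U\ge cM^{3/2}/\ln^2M$. $\square$

### 6.2 Proof of Proposition 5.4

*Step 1. The perturbations.* Let $K=[C_1\ln n]$ and $\sigma=C_2K$, where $C_1$ and then $C_2$ will be chosen large. Set
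$$\begin{aligned}
&\text{in case (i):}&&x_*=1/2,&&\omega(s)=\tan\frac{\pi s}{8\sigma},&&U=4\sigma\ln K;\\
&\text{in case (ii):}&&x_*=0,&&\omega(s)=\frac{s}{s+4\sigma},&&U=4\sigma\sqrt K .
\end{aligned}$$
In both cases $\omega(0)=0$, and $|\omega|\le1$ on the strip $|\operatorname{Re}s|\le2\sigma$. Also $|\omega(\mathrm iu)|^K\ge1/2$ for $|u|\ge U$. Define a real function $h$ on $\mathbb R$ by
$$\widehat h(s)=\kappa\,e^{-x_*s}\,\omega(s)^K(1+s/U)^{-k-2},\qquad \kappa=\kappa_0\,p^{1/2-k}U^{-k-1/2},$$
where $\kappa_0$ is a small constant. In case (ii), $|\omega|\le1$ on the whole right half-plane, so $h=0$ on $(-\infty,0)$.

Plancherel's identity gives
$$\|h\|_{L_2(\mathbb R)}\ge c\kappa U^{1/2},\qquad \|h^{(j)}\|_{L_2(\mathbb R)}\le C\kappa U^{j+1/2}\quad(0\le j\le k). \tag{6.8}$$
Let $Vh(x)=\int_{-\infty}^xh$. For $a\le K$, the function $s^{-a}\widehat h(s)$ is analytic in the strip. Inverting it on the lines $\operatorname{Re}s=\pm2\sigma$ gives
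$$|V^ah(x)|\le C\kappa U\,e^{-2\sigma|x-x_*|}\qquad(0\le a\le K), \tag{6.9}$$
and $\kappa U\to0$.

Fix a smooth function $0\le\chi\le1$, supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. Then $h_0=\chi(\cdot-x_*)h$ is supported in $[0,1]$. By (6.9), it is within $e^{-\sigma/2}$ of $h$ in both $L_1$ and $L_2$. Put
$$g_\pm(x)=c_\pm\,e_{\lambda_0}(x)\big(1\pm h_0(px)\big),$$
with normalizing constants $c_\pm$. In case (ii), take $g_-=e_{\lambda_0}$ instead.

Let $\lambda=\lambda_0/p$. Since $|\widehat h(\lambda)|\le(C/\sigma)^K\le e^{-\sigma}$, we have $c_\pm=1+O(e^{-\sigma/2})$. For $C_1C_2$ large, $e^{-\sigma/2}=o((pU)^{-k})$. By (6.8) and (6.9), $g_\pm\in\mathcal G$ when $\kappa_0$ is small, and
$$c(pU)^{-k}\le\|g_+-g_-\|\le C(pU)^{-k}.$$
This is the separation claimed in (i).

In case (ii), only values of $\mu$ near $\lambda_0$ matter in $\inf_\mu\|g_+-e_\mu\|$. For these, the norms of $e_\mu-e_{\lambda_0}$ in $L_2(0,\infty)$ and in $L_2(1,\infty)$ are both of order $|\mu-\lambda_0|$. Since $g_+=c_+e_{\lambda_0}$ on $(1,\infty)$,
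$$\|e_\mu-e_{\lambda_0}\|\le C\|e_\mu-g_+\|+Ce^{-\sigma/2}.$$
The triangle inequality now gives $\operatorname{dist}(g_+)\ge c(pU)^{-k}$, as claimed.

*Step 2. Regeneration.* Measure time in units of $\Delta$, and call the intervals $(l-1,l]$ cells. The waiting-time densities become $c_\pm e_\lambda(1\pm h_0)$, and $e_\lambda$ for $g_-$ in case (ii). Each is proportional to $e_\lambda$ on $[1,\infty)$. So at the end of an empty cell, the time to the next renewal is exponential with parameter $\lambda$ and independent of the past.

Cut the sequence of counts after each empty cell. The resulting blocks are independent, and all but the first are identically distributed. The first $np$ blocks determine the observed counts.

A waiting time exceeding $2$ has probability at least $c$ and ends a block. Coupling the waiting times up to the first such one shows that the two laws of the first block differ by at most $C\|g_+-g_-\|_{L_1}=o(1)$. For the same reason, a block contains $K$ or more renewals with probability at most $Ce^{-cK}$.

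Consider a later block with $\ell$ renewals. If $\ell=0$, its probability is $e^{-\lambda}$ under both laws. If $1\le\ell<K$, code it by $\iota_1,\dots,\iota_{\ell-1}\in\{0,1\}$, where $\iota_j$ is the difference between the cell numbers of renewals $j+1$ and $j$. Define contractions of $L_1(0,1)$ by
$$V_0F(x)=\int_0^xF,\qquad V_1F(x)=\int_0^1F,\qquad H_\iota F(x)=\int_0^1h(\iota+x-y)F(y)\,dy .$$
Integrate the joint density of the renewal epochs over the prescribed cells, and then replace $h_0$ by $h$ and $c_\pm$ by $1$. The probability of the block becomes
$$\lambda^\ell e^{-\lambda(2+\sum\iota_j)}\int_0^1(V_{\iota_{\ell-1}}\pm H_{\iota_{\ell-1}})\cdots(V_{\iota_1}\pm H_{\iota_1})1\,dx+O(C^Ke^{-\sigma/2}).$$
For $g_-$ in case (ii), the operators $H_\iota$ are absent.

Expand the product into words and subtract the two probabilities. In case (i), only words with an odd number of letters $H$ remain. In case (ii), only words with at least one $H$ remain. We show in Step 3 that each remaining word $\mathcal W$ satisfies
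$$\Big|\int_0^1\mathcal W1\,dx\Big|\le C^Ke^{-\sigma/2}. \tag{6.10}$$
There are at most $2^K$ such blocks, each with at most $2^K$ words. So the total variation distance is at most
$$o(1)+np\,\big(Ce^{-cK}+C^Ke^{-\sigma/2}\big),$$
with $c,C$ independent of $C_1,C_2$. Since $np\le n^2$, this tends to $0$ if $C_1$ and then $C_2$ are large.

*Step 3. Proof of (6.10).* Put $[F]_y=\int e^{\sigma|x-y|}|F(x)|\,dx$. Then $[F*\widetilde F]_{y+\widetilde y}\le[F]_y[\widetilde F]_{\widetilde y}$. By (6.9), $[V^ah]_{x_*}\le1$ for $0\le a\le K$. We extend functions on $(0,1)$ by zero and distinguish two types.

- $F$ is *regular of order $j$ and size $t$* if $F=P+F_0+F_1$ on $(0,1)$, where $P$ is a polynomial of degree less than $j$ and $\sum_a|P^{(a)}(0)|+[F_0]_0+[F_1]_1\le t$.
- $F$ is *oscillating of order $j$ and size $t$* if it is the restriction of a function $\Psi$ on $\mathbb R$ with $[V^a\Psi]_{x_*}\le t$ for $0\le a\le K-j$. In case (ii) we also require $\Psi=0$ on $(-\infty,0)$.

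If $F$ is oscillating of order $j<K$, then $V\Psi$ is integrable, so $\int\Psi=0$. Consequently,
$$\Big|\int_0^1F\Big|\le\int_{\mathbb R\setminus(0,1)}|\Psi|\le te^{-\sigma/2}. \tag{6.11}$$

Let $F$ have order $j\le K-2$ and size $t$. We claim that each of the four operators maps $F$ to a function of order $j+1$ and size $3t$, plus an error of $L_1$ norm at most $3te^{-\sigma/2}$. The type changes as follows.

(a) *$V_\iota$ keeps a regular function regular.* The function $V_1F$ is a constant of modulus at most $t$, and
$$V_0F(x)=\Big(V_0P(x)+\int_0^1F_0\Big)-\int_x^1F_0+\int_0^xF_1 .$$
The last two terms have weighted norms at most $[F_0]_0/\sigma$ and $[F_1]_1/\sigma$.

(b) *$H_\iota$ makes a regular function oscillating.* Taylor's formula for $P$ at $0$ and at $1$ gives $h*F(x)=\Psi_0(x)+\Psi_1(x-1)$, where
$$\Psi_\iota=(-1)^\iota\sum_{a<j}P^{(a)}(\iota)\,V^{a+1}h+h*F_\iota(\cdot+\iota).$$
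Since $\sum_a|P^{(a)}(1)|\le e\sum_a|P^{(a)}(0)|$, we have $[V^a\Psi_\iota]_{x_*}\le3t$ for $a\le K-j-1$. On $(0,1)$, the function $H_\iota F$ differs from $\Psi_\iota$ only by values that $\Psi_{1-\iota}$ takes outside $(0,1)$. Their integral is bounded as in (6.11).

(c) *$V_\iota$ keeps an oscillating function oscillating.* We have $V_0F=V\Psi-V\Psi(0)$. By (6.11), both $V\Psi(0)$ and $V_1F$ are admissible errors.

(d) *In case (i), $H_\iota$ makes an oscillating function regular.* Here $[h*F]_1\le t$. Hence $[H_0F]_1\le t$ and $[H_1F]_0\le t$.

(e) *In case (ii), $H_\iota$ keeps an oscillating function oscillating.* Here $H_0F$ is the restriction of $h*\Psi$, and $V^a(h*\Psi)=h*V^a\Psi$. Also $[h*F]_0\le t$, so $\|H_1F\|_{L_1}\le te^{-\sigma}$.

The constant $1$ is regular of order $1$ and size $1$. Our words have length at most $K-2$, and the operators do not increase $L_1$ errors. By (a)–(e), each remaining word therefore maps $1$ to an oscillating function of order less than $K$ and size $3^K$, plus an error of norm at most $3^Ke^{-\sigma/2}$. Now (6.11) gives (6.10). $\square$

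### 6.3 Proof of Theorems 4.1 and 4.3

Work on the event $|\varphi^n-\varphi^g|_*\le n^{-1/10}$. By Proposition 5.2, its complement has probability $o(n^{-1/50})$.

On this event, the statistic in (3.1) differs from $|\varphi^g-(\varphi^g)^\otimes|_*$ by at most $3n^{-1/10}$. If $g$ is exponential, the latter quantity is zero, so $\Lambda_n^*=0$. Conversely, if $\Lambda_n^*=0$, then Proposition 5.3(ii) bounds $\operatorname{dist}(g)$. This proves Theorem 4.1.

On the same event, (3.3) has a solution in the dense sequence, and $|\varphi^{g_n^*}-\varphi^g|_*\le3n^{-1/10}$. So Proposition 5.3(i) applies. Off the event, $\|g_n^*-g\|^2\le4r$. This proves Theorem 4.3. $\square$

### 6.4 Proof of Theorems 4.2 and 4.4

For fixed $S$ and $Q$, the conditional law of the data given $(N_{t_j})$ does not depend on $g$. So the joint laws of the data and the counts under $g_+$ and $g_-$ are at total variation distance $o(1)$.

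For the pair in Proposition 5.4(ii), the two error probabilities of any test add up to at least $1-o(1)$. This gives Theorem 4.2. For the pair in Proposition 5.4(i), any estimator satisfies
$$\max_\pm\mathbf E_{g_\pm}\|\widetilde g_n-g_\pm\|^2\ge\frac{1-o(1)}8\,\|g_+-g_-\|^2 ,$$
which gives Theorem 4.4. $\square$

### 6.5 Proof of Corollary 4.5

By Proposition 5.1, $\varphi^g_{l',l}$ is the limit, as the integer $t$ tends to infinity, of the characteristic function of $(\xi_t-\xi_{t-l'\Delta},\ \xi_{t+l\Delta}-\xi_t)$. Equal sampled laws thus give $\varphi^{g_1}=\varphi^{g_2}$, and independent increments give $\varphi^g=(\varphi^g)^\otimes$.

Letting $n\to\infty$ in Proposition 5.3 yields $g_1=g_2$ and $\operatorname{dist}(g)=0$, respectively. A nonzero $L_2$ limit of exponential densities is exponential. Conversely, $\xi$ is a Lévy process when $g$ is exponential. $\square$

## 7 Appendix

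### A.1 Propagation of smallness

The following is a standard form of the two-constants theorem. By scaling, it applies to any disc and to any uniform bound.

**Lemma A.1.** *For $0<\varepsilon<1$ there is $\vartheta>0$ with the following property. Let $F$ be analytic in the unit disc with $|F|\le1$. Let $\Gamma\subset\{|z|\le1-\varepsilon\}$ be a connected compact set of diameter at least $\varepsilon$. Then $|F(z)|\le(\sup_\Gamma|F|)^\vartheta$ for $|z|\le1-\varepsilon$.*

**Proof.** The logarithmic capacity of a connected compact set is at least a quarter of its diameter. By Frostman's theorem, the equilibrium measure $\varpi$ of $\Gamma$ therefore satisfies $\int\ln|z-x|^{-1}\varpi(dx)\le\ln(4/\varepsilon)$ for all $z$ (see [9, Sections 3.3 and 5.3]). Consider
$$\mathcal V(z)=\int\ln\Big|\frac{1-\bar xz}{z-x}\Big|\,\varpi(dx).$$
This function is harmonic in the disc off $\Gamma$, vanishes on the unit circle, and is at most $\ln(8/\varepsilon)$. It is at least some $c(\varepsilon)>0$ for $|z|\le1-\varepsilon$. The maximum principle gives
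$$\ln|F|\le\frac{\mathcal V}{\ln(8/\varepsilon)}\,\ln\sup_\Gamma|F| .\qquad\square$$

### A.2 A weighted power sum inequality

The next lemma is the source of the exponent $3/2$. The use of the Fejér kernel is classical in Turán's power sum method [6, Chapter 5]. We combine it with positive weights that are polynomials in $1/m$.

**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. Let $D\ge24$ and $b,J\ge1$ be integers with $bJ\le D$. Let $(f_m)$ be complex numbers, indexed by the odd integers, such that $|f_m|\le1$ and*
$$\Big|\sum_mf_m^j\,m^{-a}\Big|\le D^{-C_0D}\qquad(1\le j\le J,\quad 2\le a\le3D+2).$$
*Then $|f_m|\le(|m|/U)^b$ for all $m$, where $U=D\sqrt J/200$.*

**Proof.** Put $z_m=f_mm^{-b}$ and $Z=\max_m|z_m|=|z_{m_0}|\le1$. We must show that $Z\le U^{-b}$. This is clear if $Z=0$ or $|m_0|>U$, so assume neither holds.

Let $P$ be the orthogonal projection of $e^{\mathrm i\pi m_0x}$, in $L_2(0,1)$, onto the polynomials of degree at most $D$. Put $\eta=\int_0^1|P|^2$ and $t=\pi|m_0|/2$. We first prove that
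$$1/\eta\le J+1/2. \tag{A.1}$$

If $t\le D/6$, the Taylor polynomial at $x=1/2$ approximates the exponential within $t^{D+1}/(D+1)!\le1/2$. Hence $\eta\ge3/4$, and (A.1) holds.

Now let $t>D/6\ge4$. Put $\mathcal S_d=t\,\mathsf j_d(t)$, where $\mathsf j_d$ is the spherical Bessel function. The Legendre polynomials satisfy $\frac12\int_{-1}^1e^{\mathrm ity}P_d(y)\,dy=\mathrm i^d\,\mathsf j_d(t)$ [8, §10.54]. Therefore
$$\eta=t^{-2}\sum_{d=0}^D(2d+1)\mathcal S_d^2 .$$
With $a_d=(2d+1)/t$, we have the recurrence $\mathcal S_{d+1}+\mathcal S_{d-1}=a_d\mathcal S_d$ [8, §10.51]. It starts from $\mathcal S_{-1}=\cos t=0$ and $\mathcal S_0=\sin t=\pm1$. By the recurrence,
$$E_d:=\mathcal S_d^2+\mathcal S_{d-1}^2-a_d\mathcal S_d\mathcal S_{d-1}=\mathcal S_d^2+\mathcal S_{d+1}^2-a_d\mathcal S_d\mathcal S_{d+1}.$$
Thus $E_0=1$ and $E_{d+1}=E_d-2\mathcal S_d\mathcal S_{d+1}/t$. For $d\le t/4$ we have $a_d\le1$, so $|\mathcal S_d\mathcal S_{d+1}|\le E_d$. For these $d$ it follows that $E_d\ge(1-2/t)^d\ge1/2$, and hence $\mathcal S_d^2+\mathcal S_{d-1}^2\ge1/3$. With $D'=\min(D,[t/4])\ge D/48$, we get
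$$\eta\ge\frac1{2t^2}\sum_{d=1}^{D'}(2d-1)(\mathcal S_d^2+\mathcal S_{d-1}^2)\ge\frac{D'^2}{6t^2}\ge\frac1J ,$$
where the last step uses $|m_0|\le D\sqrt J/200$. This proves (A.1).

Define the weights
$$\omega_m=\eta^{-2}\Big|\int_0^1e^{\mathrm i\pi mx}\,\overline{P(x)}\,dx\Big|^2\ge0 .$$
The functions $e^{\mathrm i\pi mx}$ with $m$ odd form an orthonormal basis of $L_2(0,1)$. So $\omega_{m_0}=1$ and $\sum_m\omega_m=1/\eta$. Since $e^{\mathrm i\pi m}=-1$, integration by parts shows that $\omega_m$ is a linear combination of $m^{-2},\dots,m^{-2D-2}$. The Legendre expansion gives $\sup|P|\le D+1$, and Markov's inequality for polynomials gives $\sup|P^{(a)}|\le(2D^2)^a(D+1)$. Hence the moduli of the coefficients add up to at most $D^{CD}$, with $C$ absolute.

Let $\mathcal F(z)=\sum_{j=1}^J\big(1-\frac j{J+1}\big)z^j$. Positivity of the Fejér kernel gives $\operatorname{Re}\mathcal F\ge-1/2$ on the closed unit disc, and $\mathcal F(1)=J/2$. By (A.1),
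$$\operatorname{Re}\sum_m\omega_m\,\mathcal F(z_m/z_{m_0})\ge\frac J2-\frac12\Big(J-\frac12\Big)=\frac14 .$$
On the other hand, since $bJ\le D$, the hypothesis bounds this sum by $JZ^{-J}D^{CD}D^{-C_0D}$. For $C_0$ large we obtain $Z^J\le D^{-3D/2}\le U^{-bJ}$. $\square$

### A.3 From low frequencies to the $L_2$ norm

**Lemma A.3.** *Let $h$ and its weak derivatives up to order $k$ belong to $L_1\cap L_2(0,\infty)$, with $\|h^{(k)}\|\le C'$. Let $q\in\mathbb R$ and $U\ge1$. If $|\widehat h(\mathrm iu)-q|\le U^{-k-1/2}$ for $|u|\le U$, then $\|h\|+|q|\le CU^{-k}$, where $C$ depends only on $k$ and $C'$.*

**Proof.** Integration by parts gives
$$\widehat h(s)-q=P(U/s)+s^{-k}\,\widehat{h^{(k)}}(s),$$
where $P$ is a polynomial of degree at most $k$ with $P(0)=-q$. On $\{s=\mathrm iu:\ |u|\ge U/2\}$, the last term has $L_2$ norm at most $CU^{-k}$. The hypothesis on $U/2\le u\le U$ therefore implies
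$$\int_{1/2}^1|P(1/(\mathrm ix))|^2dx\le CU^{-2k-1}.$$
All norms on the polynomials of degree at most $k$ are equivalent. So every coefficient of $P$, including $-q$, is $O(U^{-k-1/2})$. It follows that $\widehat h(\mathrm iu)$ has $L_2$ norm $O(U^{-k})$ on both $\{|u|\le U\}$ and $\{|u|>U\}$. Plancherel's identity completes the proof. $\square$

## References

[1] V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for semi-Markov nonparametric regression models. arXiv:1604.04516.

[2] V. S. Barbu, S. Beltaief, S. Pergamenshchikov. Robust adaptive efficient estimation for a semi-Markov continuous time regression from discrete data. arXiv:1710.10653.

[3] F. Comte, C. Duval. Statistical inference for renewal processes. *Scand. J. Statist.* 45 (2018), 164–193.

[4] C. Duval. Nonparametric estimation of a renewal reward process from discrete data. *Math. Methods Statist.* 22 (2013), 28–56. arXiv:1207.1611.

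[5] Y. Guédon, C. Cocozza-Thivent. Nonparametric estimation of renewal processes from count data. *Canad. J. Statist.* 31 (2003), 191–223.

[6] H. L. Montgomery. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis.* American Mathematical Society, 1994.

[7] M. H. Neumann, M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15 (2009), 223–248.

[8] F. W. J. Olver et al. (eds.). *NIST Handbook of Mathematical Functions.* Cambridge University Press, 2010.

[9] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[10] C. Stone. On moment generating functions and renewal theory. *Ann. Math. Statist.* 36 (1965), 1298–1301.

[11] Y. Vardi. Nonparametric estimation in renewal processes. *Ann. Statist.* 10 (1982), 772–785.
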